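# Optimal Distribution-Free Confidence Bands: The Effective Sample Size of a Compact Group

Claude

*Autonomous unpublished manuscript*

**Abstract:** We determine how accurate nonasymptotic inference on a regression function can be when the noise vector is only known to be distributionally invariant under a compact group of orthogonal matrices. The inputs are i.i.d., independent of the noise, and have a known distribution. We show that, at risk probability $\alpha$, the group matters through one number: the squared distance of the all-ones vector from the vectors whose orbits lie on at most $1/\alpha$ lines. If $1/\alpha$ is not an integer, this gives the minimax accuracy of confidence intervals for linear functionals, for every group, sample size and bounded convex class, up to factors depending only on $\alpha$ and a signal-to-noise bound. For band-limited functions dominated by the input density, we construct simultaneous bands that attain this rate at each fixed input, without a logarithmic factor. With i.i.d. noises the rate is $n^{-1/2}$, unless the group consists of permutations. For permutations and input densities on $\mathbb R^m$ with tails of order $\|x\|^{-p}$, it is $n^{-p/(4p-2m)}$. In this case we also find the exact constant, under Gaussian noise and for interior regression functions.

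**Keywords:** nonasymptotic confidence bands, group invariance, minimax optimality, Paley-Wiener spaces, randomized algorithms

**AMS subject classification:** 62G15, 62C20, 46E22

## 1 Introduction

Distribution-free regression methods often replace a parametric noise model by an invariance, such as symmetry or exchangeability. Horváth and Csáji [1], continuing [2], allowed an arbitrary compact matrix group and built simultaneous confidence bands for band-limited functions. These bands were recently shown to be consistent in [3], where their convergence rate is left open. We ask how accurate *any* such band can be, and how the answer depends on the group.

We observe $y_k=f_*(x_k)+\varepsilon_k$, with $x_k\in\mathbb R^m$, for $k\in[n]\doteq\{1,\dots,n\}$. The *reliability* of a band $I(x)=[I_1(x),I_2(x)]$ is, as in [3],
$$\nu(I)\doteq\mathbb P\big(f_*(x)\in I(x)\text{ for all }x\in\mathbb R^m\big).$$
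The accuracy of an interval $J$ for a number $t$ is measured by $\operatorname{err}(J,t)\doteq\sup_{s\in J}|s-t|$, which is at least half of its length.

**Definition 1.** *The Paley-Wiener space $\mathcal H_\eta$ consists of the real, continuous functions in $\mathcal L^2(\mathbb R^m)$ whose Fourier transforms vanish outside $[-\eta,\eta]^m$.*

Its reproducing kernel $k_\eta$ satisfies $k_\eta(x,x)=(\eta/\pi)^m$, so $\|f\|_\infty\le(\eta/\pi)^{m/2}\|f\|_2$ on $\mathcal H_\eta$. We use the following assumptions.

**A1.** *The inputs are i.i.d. with a known distribution $P$, and the noise vector $\varepsilon$ is independent of them.*

**A2.** *For a known compact group $\mathcal G$ of orthogonal $n\times n$ matrices, $G\varepsilon\overset{\mathrm d}{=}\varepsilon$ for all $G\in\mathcal G$.*

**A3.** *The function $f_*$ belongs to a known convex class $\mathcal F$ of measurable functions bounded in absolute value by $B>0$.*

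**A4.** *The distribution $P$ has a density $h>0$, and $f_*\in\mathcal F=\{f\in\mathcal H_\eta: f^2\le\rho h\}$, with known $\eta,\rho>0$.*

A4 implies A3 with $B=\sqrt\rho\,(\eta/\pi)^{m/2}$. A possibly randomized interval or band is *honest* if its coverage is at least $1-\alpha$ for all $f_*\in\mathcal F$ and all centered, square-integrable noise vectors satisfying A1 and A2. It is *honest in the i.i.d. model* if this is only required for noise vectors with i.i.d. coordinates. The coverage of our constructions needs neither centering nor moments.

The i.i.d. model with A4 is the setting of [1]. Orthogonality is no restriction there, since a matrix preserving a covariance $\sigma^2\mathrm I\neq0$ is orthogonal.

Let $\mathbf 1$ be the all-ones vector. Our key quantity is the following.

**Definition 2.** *For an integer $j\ge1$, the effective sample size of $\mathcal G$ is*
$$N_j\doteq\min\big\{\|\mathbf 1-w\|^2:\ \text{the orbit }\mathcal Gw\text{ lies on at most }j\text{ lines through }0\big\}.$$

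The admissible vectors $w$ form a closed set containing $0$, so the minimum exists and $0\le N_j\le n$.

Write $Pf\doteq\int f\,dP$, $\operatorname{Var}(f)\doteq Pf^2-(Pf)^2$ and $\mathcal D\doteq\{(f-g)/2:f,g\in\mathcal F\}$. For a noise level $\sigma>0$ and a linear functional $\ell$ that is bounded on $\mathcal F$, let
$$\omega(\ell,N)\doteq\sup\big\{\ell(d):\ d\in\mathcal D,\ \ n\operatorname{Var}(d)+N(Pd)^2\le\sigma^2\big\}.\tag{1}$$
We write $\omega(x,N)$ if $\ell(f)=f(x)$, and $\omega(P,N)$ if $\ell(f)=Pf$.

Theorem 1 shows that, under A1–A3 and for noninteger $1/\alpha$, the optimal error is $\omega(\ell,N_{\lfloor1/\alpha\rfloor})$, up to factors depending only on $\alpha$ and $B/\sigma$. Thus the *shape* $f_*-Pf_*$ is learned from $n$ observations for every group, while the group contributes the equivalent of $N_{\lfloor1/\alpha\rfloor}$ observations of the *level* $Pf_*$. Under A4, Theorem 2 gives a simultaneous band of this order at each fixed input, with a constant that depends on the input. Theorem 3 finds the exact constant for permutations and polynomial input tails.

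Invariance-based confidence regions go back to Hartigan [4] and include [5, 6, 7]. The power of invariance tests was studied in [8, 9], and [9] relates it to the inner products of a signal direction with its images. We are not aware of earlier matching bounds for general groups.

Several of our tools are classical. Moduli like (1), and the affine estimators dual to them, come from the Gaussian theory of Donoho [10]; see also [11]. That random inputs can neutralize arbitrary noise is known for linear regression [12]. Our i.i.d. lower bounds use the contamination argument of Bahadur and Savage [13].

## 2 The Level of the Regression Function

We first treat a simpler problem: building an interval for $\theta_*\doteq Pf_*$ from the invariance alone. Fix $j$, write $N=N_j$, and suppose that $N>0$. Let $\mu$ be the Haar probability measure of $\mathcal G$, and put
$$\Delta(G)\doteq\min\big\{\|\mathbf 1-G\mathbf 1\|,\ \|\mathbf 1+G\mathbf 1\|\big\},\qquad t\doteq\frac{\sqrt N}{5j}.$$
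The next lemma turns the algebraic quantity $N$ into a statement about a random group element. Its first step is a folklore packing argument.

**Lemma 1.** *We have $\mu\{G:\Delta(G)<t\}\le1/(j+1)$.*

*Proof.* Suppose that $A\doteq\{\Delta<t\}$ has larger measure. Orthogonality gives $\Delta(G^{-1})=\Delta(G)$ and $\Delta(GG')\le\Delta(G)+\Delta(G')$. Hence $A$ is an open symmetric neighborhood of the identity. It generates an open, therefore compact, subgroup $H$. As $\mu(H)>1/(j+1)$, the index of $H$ is at most $j$.

Every element of $H$ is a product of fewer than $3j$ elements of $A$. Otherwise there would be $G_0,\dots,G_j\in H$ with word lengths $0,3,\dots,3j$. The $j+1$ sets $G_iA$ would be disjoint, with total measure above one. Consequently,
$$\Delta\le\tau\doteq3\sqrt N/5\quad\text{on }H.$$

Since $3\tau<2\sqrt n$, each $G\in H$ has a unique sign $\chi(G)$ with $\|\mathbf 1-\chi(G)G\mathbf 1\|\le\tau$, and $\chi$ is continuous. It is also multiplicative. Indeed, $\|\mathbf 1-\chi(G)\chi(G')GG'\mathbf 1\|\le2\tau$, so $\chi(GG')=-\chi(G)\chi(G')$ would imply $2\sqrt n\le3\tau$.

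Let $w$ be the average of $\chi(G)G\mathbf 1$ over $H$. Then $Gw=\chi(G)w$ for $G\in H$, so $\mathcal Gw$ lies on at most $j$ lines. But $\|\mathbf 1-w\|\le\tau<\sqrt N$, which contradicts Definition 2. □

We now use typical values in the spirit of [4, 5]. Fix an integer $M\ge1$, draw $G_1,\dots,G_M$ independently from $\mu$, and keep those with $\Delta(G_i)\ge t$. For each kept matrix, form
$$a_i^\pm\doteq\frac{\mathbf 1\pm G_i\mathbf 1}{\langle\mathbf 1\pm G_i\mathbf 1,\mathbf 1\rangle}.$$
The denominator equals $\|\mathbf 1\pm G_i\mathbf 1\|^2/2$, so $\|a_i^\pm\|\le2/t$, and the coordinates of $a_i^\pm$ sum to one. Let $J_0$ be the smallest interval containing the sample mean $\bar y$ and all the numbers $\langle a_i^\pm,y\rangle$, enlarged by $3MB/t$ on both sides.

**Lemma 2.** *Under A1–A3, we have $\mathbb P(\theta_*\notin J_0)\le1/(j+1)+2/M$. If $\mathbb E[\varepsilon\varepsilon^{\mathrm T}]\preceq\sigma^2\mathrm I$, then*
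$$\mathbb E\operatorname{err}(J_0,\theta_*)\le C_{j,M}\,(\sigma+B)/\sqrt N.$$

*Proof.* Write $y=\theta_*\mathbf 1+\varepsilon+\xi$, where the variables $\xi_k\doteq f_*(x_k)-\theta_*$ are independent and centered, with variance at most $B^2$. The sum of the squares $\langle a_i^\pm,\xi\rangle^2$ has mean at most $8MB^2/t^2$. Thus, with probability at least $1-1/M$, all $|\langle a_i^\pm,\xi\rangle|$ are at most $3MB/t$.

Call $G$ *good* if $|\langle G\mathbf 1,\varepsilon\rangle|\ge|\langle\mathbf 1,\varepsilon\rangle|$. If a kept $G_i$ is good, then $\langle a_i^+,\varepsilon\rangle\langle a_i^-,\varepsilon\rangle\le0$. Together with the previous event, this gives $\theta_*\in J_0$.

Let $q(\varepsilon)$ be the Haar measure of the good matrices. For a fixed vector $v$ and $G'\sim\mu$, the value $q(G'^{\mathrm T}v)$ is the upper tail function of $|\langle G'\mathbf 1,v\rangle|$ evaluated at this same variable. Since $G'^{\mathrm T}\varepsilon\overset{\mathrm d}{=}\varepsilon$, it follows that $\mathbb P(q(\varepsilon)\le u)\le u$ for all $u\in[0,1]$.

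By Lemma 1, given $\varepsilon$, each draw is kept and good with probability at least $(q(\varepsilon)-1/(j+1))_+$. The probability that no draw is both kept and good is therefore at most
$$\int_0^1\Big(1-\big(u-\tfrac1{j+1}\big)_+\Big)^M du\le\frac1{j+1}+\frac1{M+1}.$$

Finally, $J_0$ uses at most $2M+1$ weight vectors, including $\mathbf 1/n$, each of norm at most $2/t$. Bounding a maximum by the root of a sum of squares gives
$$\mathbb E\operatorname{err}(J_0,\theta_*)\le\frac{3MB}{t}+\frac2t\sqrt{(2M+1)(\sigma^2+B^2)}.\qquad\square$$

## 3 General Convex Classes

Next, we construct simultaneous intervals for linear functionals $\ell_1,\dots,\ell_K$ that are bounded on $\mathcal F$. Let $j=\lfloor1/\alpha\rfloor$ and $N=N_j$. Choose the smallest integer $M\ge1$ with $1/(j+1)+3/M\le\alpha$, and set $L\doteq\ln(2KM)$.

Fix one functional $\ell$ and write $\omega=\omega(\ell,N)$. Define
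$$Td\doteq\sigma^{-1}\big(\sqrt n\,(d-Pd),\ \sqrt N\,Pd\big)\in\mathcal L_0^2(P)\oplus\mathbb R,$$
where $\mathcal L_0^2(P)$ is the subspace of centered functions. For $d\in\mathcal D$, the function $d/\max\{1,\|Td\|\}$ is feasible in (1). Hence
$$\sup_{d\in\mathcal D}\ \min_{\|v\|\le\omega}\big(\ell(d)-\langle v,Td\rangle\big)\le\omega.$$
The expression is affine in each variable, and weakly continuous in $v$ on a weakly compact ball. By Fan's minimax theorem [14], the supremum and the minimum can be interchanged. For the resulting $v$, the oscillation of $\ell(f)-\langle v,Tf\rangle$ over $\mathcal F$ is at most $2\omega$. We obtain $u\in\mathcal L_0^2(P)$ and real numbers $a,b$ with
$$\|u\|\le\frac{\omega\sqrt n}{\sigma},\qquad|b|\le\frac{\omega\sqrt N}{\sigma},\qquad\sup_{f\in\mathcal F}\big|\ell(f)-a-P(uf)-b\,Pf\big|\le\omega.\tag{2}$$

We estimate $P(uf_*)$ with Catoni's function $\psi(z)\doteq\operatorname{sign}(z)\ln(1+|z|+z^2/2)$, see [15]. Let
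$$\lambda\doteq\frac{\sqrt{L/n}}{(\sigma+B)\|u\|},\qquad\hat T\doteq\frac1{n\lambda}\sum_{k=1}^n\psi\big(\lambda u(x_k)y_k\big),$$
with $\hat T\doteq0$ if $u=0$. The size of the noise is controlled by the observable bound
$$s^2\doteq\frac1n\sum_{k=1}^n(|y_k|+2B)^2\ \ge\ s_0^2\doteq\frac1n\sum_{k=1}^n(|\varepsilon_k|+B)^2.$$
The interval for $\ell(f_*)$ is
$$J\doteq a+\hat T+bJ_0+[-\omega-r,\ \omega+r],\qquad r\doteq(\sigma+B)\|u\|\sqrt{\frac Ln}\Big(1+\frac{s^2}{2(\sigma+B)^2}\Big).\tag{3}$$
All the functionals share the same $J_0$. If $N=0$, then $b=0$ and $J_0$ is not needed. The value of $\sigma$ only tunes the width; coverage does not depend on it.

**Theorem 1.** *Assume A1–A3, and let $\alpha\in(0,1)$ and $\sigma>0$.*

*(a) The intervals (3) cover $\ell_1(f_*),\dots,\ell_K(f_*)$ simultaneously with probability at least $1-\alpha$. If $\mathbb E[\varepsilon\varepsilon^{\mathrm T}]\preceq\sigma^2\mathrm I$, then each of them satisfies*
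$$\mathbb E\operatorname{err}(J,\ell(f_*))\le C_\alpha\,(1+B/\sigma)\sqrt{\ln(2K)}\ \omega\big(\ell,N_{\lfloor1/\alpha\rfloor}\big),$$
*where $C_\alpha$ depends only on $\alpha$.*

*(b) For any integer $1\le j<1/\alpha$, every honest interval $J$ for $\ell(f_*)$ satisfies, under $\varepsilon\sim\mathcal N(0,\sigma^2\mathrm I)$,*
$$\sup_{f_*\in\mathcal F}\mathbb E\operatorname{err}(J,\ell(f_*))\ge\tfrac12(1-j\alpha)^2\,\omega(\ell,N_j).$$

*(c) If $J$ is only honest in the i.i.d. model, the same supremum is at least $\frac12(1-\alpha)^2\omega(\ell,n)$. It is at least $\frac12(1-\alpha)^2\omega(\ell,0)$ if $\mathcal G$ consists of permutation matrices.*

*Proof.* (a) Given $\varepsilon$, the variables $u(x_k)y_k$ are independent. Since $Pu=0$, each has mean $P(uf_*)$, whatever the value of $\varepsilon_k$. Its second moment is at most $\|u\|^2(|\varepsilon_k|+B)^2$. Using $\exp(\pm\psi(z))\le1\pm z+z^2/2$, we get, for $u\ne0$,
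$$\mathbb E\Big[\exp\big(\pm n\lambda(\hat T-P(uf_*))\big)\,\Big|\,\varepsilon\Big]\le\exp\Big(\frac{Ls_0^2}{2(\sigma+B)^2}\Big).$$
By Markov's inequality, $|\hat T-P(uf_*)|\le r$ fails with probability at most $1/(KM)$. By Jensen's inequality and $L\ge\ln2$, we also have $\mathbb E|\hat T-P(uf_*)|\le\mathbb Er$.

By (2) and Lemma 2, the total failure probability is at most $1/(j+1)+3/M\le\alpha$. The expected error is at most $2\omega+2\,\mathbb Er+|b|\,\mathbb E\operatorname{err}(J_0,\theta_*)$. The claim follows from (2), Lemma 2 and $\mathbb Es^2\le9(\sigma+B)^2$.

(b) Let $w$ attain $N_j$. Take a feasible $d$ in (1) with $\ell(d)\ge0$, and $f_0$ with $f_0\pm d\in\mathcal F$. Put $\kappa\doteq1-j\alpha$ and $c\doteq\kappa Pd$. For $Z\sim\mathcal N(0,\sigma^2\mathrm I)$, consider the following laws of the data:
$$\mathbb P_\pm:\ y_k=(f_0\pm\kappa d)(x_k)+Z_k,\qquad\mathbb Q_\pm:\ y_k=f_0(x_k)\pm cw_k+Z_k.$$
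Their Kullback-Leibler divergence is
$$\mathrm{KL}(\mathbb P_\pm,\mathbb Q_\pm)=\frac{\kappa^2}{2\sigma^2}\Big(n\operatorname{Var}(d)+\|\mathbf 1-w\|^2(Pd)^2\Big)\le\frac{\kappa^2}2.$$
By Pinsker's inequality, their total variation distance is at most $\kappa/2$.

Let $S$ be a uniform random sign and $G\sim\mu$, independent of each other, of $Z$ and of the inputs. The noise $cSGw+Z$ is centered, square-integrable and $\mathcal G$-invariant. As $Gw\in\{w,-w\}$ with probability at least $1/j$, the law of the data under $f_0$ and this noise dominates the measure $(\mathbb Q_++\mathbb Q_-)/(2j)$. Honesty implies
$$\tfrac12(\mathbb Q_++\mathbb Q_-)\big(\ell(f_0)\notin J\big)\le j\alpha.\tag{4}$$
Hence $\mathbb P_\pm(\ell(f_0)\in J)\ge\kappa/2$ for at least one sign. On this event the error is at least $\kappa\ell(d)$. Taking the supremum over $d$ proves (b).

(c) We repeat the argument, so it suffices to check (4) with $j=1$, for $w=0$ and for $w=\mathbf 1$, respectively. For $w=0$ the noise under $\mathbb Q_\pm$ is centered Gaussian, and (4) is immediate. For $w=\mathbf 1$ it is i.i.d. $\mathcal N(\pm c,\sigma^2)$. This law is the total variation limit, as $\delta\downarrow0$, of the centered laws
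$$(1-\delta)\,\mathcal N(\pm c,\sigma^2)+\delta\,\mathcal N\big(\mp c(1-\delta)/\delta,\ \sigma^2\big).$$
Their $n$-fold products are permutation invariant. Since $n$ is fixed, the coverage guarantee passes to $\mathbb Q_\pm$. □

If $1/\alpha$ is not an integer, (a) and (b) apply with the same $j$. Otherwise they involve $N_{1/\alpha}$ and $N_{1/\alpha-1}$, and they match whenever these are comparable. We do not claim that the factor $\sqrt{\ln(2K)}$ is always necessary. The next section removes it for band-limited functions.

## 4 Band-Limited Functions

Now assume A4, so that $\mathcal D=\mathcal F$. The key observation is that A4 provides a *band-limited minorant* of the input density. Choose an $\mathcal L^2$-dense sequence $\{f_i\}$ in $\mathcal F$ and let
$$\varphi\doteq\rho^{-1}\sum_{i\ge1}2^{-i}f_i^2.$$
The series converges uniformly and in $\mathcal L^2$, so $\varphi\in\mathcal H_{2\eta}$ and $0\le\varphi\le h$. If $\varphi(x)=0$, then every member of $\mathcal F$ vanishes at $x$, and we return $I(x)=\{0\}$. At all other inputs, define
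$$\hat f(x)\doteq\frac1{n\varphi(x)}\sum_{k=1}^nk_{3\eta}(x,x_k)\frac{\varphi(x_k)}{h(x_k)}\,y_k,\qquad r_\delta(x)\doteq\frac{Ds}{\varphi(x)\sqrt{n\delta}},$$
where $D\doteq(3\eta/\pi)^m$. Unbiased kernel estimates of this kind are classical for band-limited densities [16]. Let $\bar\varepsilon$ be the average of the noises.

**Lemma 3.** *Under A1 and A4, without any invariance assumption,*
$$\mathbb E\Big[\sup_{x:\,\varphi(x)>0}\varphi(x)^2\big(\hat f(x)-f_*(x)-\bar\varepsilon\big)^2\,\Big|\,\varepsilon\Big]\le\frac{D^2s_0^2}n.$$
*Hence, given $\varepsilon$, with probability at least $1-\delta$ we have $|\hat f-f_*-\bar\varepsilon|\le r_\delta$ on $\{\varphi>0\}$.*

*Proof.* Given $\varepsilon$, the terms of the sum are independent random elements of $\mathcal H_{3\eta}$, with norms at most $\sqrt D(|\varepsilon_k|+B)$. Both $\varphi$ and $\varphi f_*$ belong to $\mathcal H_{3\eta}$. By the reproducing property, the $k$th term has mean
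$$\int k_{3\eta}(\cdot,z)\,\varphi(z)\big(f_*(z)+\varepsilon_k\big)\,dz=\varphi\,(f_*+\varepsilon_k).$$
The average of the terms thus has mean squared $\mathcal L^2$-distance at most $Ds_0^2/n$ from $\varphi\,(f_*+\bar\varepsilon)$. Apply $\|\cdot\|_\infty^2\le D\|\cdot\|_2^2$, and then Markov's inequality. □

Only one number remains to be bounded. Let $j=\lfloor1/\alpha\rfloor$ and $\delta\doteq(\alpha-1/(j+1))/3$. Let $J$ be the interval (3) for the single functional $\ell(f)=Pf$, at risk probability $\alpha-2\delta$, which has the same $j$. Our band is
$$I(x)\doteq\hat f(x)-\bar y+J+\Big(r_\delta(x)+\frac B{\sqrt{n\delta}}\Big)[-1,1].\tag{5}$$

**Theorem 2.** *Assume A1, A2 and A4, and let $N=N_{\lfloor1/\alpha\rfloor}$. For every $n$, the band (5) has reliability $\nu(I)\ge1-\alpha$. If $\mathbb E[\varepsilon\varepsilon^{\mathrm T}]\preceq\sigma^2\mathrm I$, then at every $x$ with $\varphi(x)>0$,*
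$$\mathbb E\operatorname{err}(I(x),f_*(x))\le C\,\omega(x,N),\qquad C^{-1}n^{-1/2}\le\omega(x,N)\le C\min\{N^{-1/2},n^{-1/4}\}.$$
*Here $C$ depends on $x,\alpha,\sigma,\eta,\rho$ and $h$, but not on $n$, $\mathcal G$ or $f_*$.*

By Theorem 1(b), for noninteger $1/\alpha$, not even an honest interval designed for the single input $x$ has a better minimax rate.

*Proof.* The variable $\bar y-\bar\varepsilon-\theta_*$ is centered, with variance at most $B^2/n$. Coverage follows from Chebyshev's inequality, Lemma 3 and Theorem 1(a). The same results bound the expected error by $C(\omega(P,N)+n^{-1/2})$.

For $d\in\mathcal F$, the function $\varphi\,(d-Pd)$ lies in $\mathcal H_{3\eta}$. Since $\varphi\le h$,
$$\varphi(x)^2\big(d(x)-Pd\big)^2\le D\int\varphi^2(d-Pd)^2\le D\|\varphi\|_\infty\operatorname{Var}(d).$$
Therefore
$$|\omega(x,N)-\omega(P,N)|\le Cn^{-1/2}.\tag{6}$$
Choose $f\in\mathcal F$ with $f(x)>0$. As $N\le n$, the function $\min\{1,\sigma/(B\sqrt n)\}f$ is feasible in (1), so $\omega(x,N)\ge C^{-1}n^{-1/2}$. With (6), this proves the error bound.

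Finally, let $d$ be feasible with $c\doteq Pd>0$. Clearly $c\le\sigma/\sqrt N$. The function $d$ is continuous, vanishes at infinity and has supremum at least $c$, so it takes the value $c/2$. Since $d(d-c)\in\mathcal H_{3\eta}$, A4 gives
$$\frac{c^4}{16}\le\|d(d-c)\|_\infty^2\le D\int d^2(d-c)^2\le D\rho\operatorname{Var}(d)\le\frac{D\rho\sigma^2}n.$$
The last inequality of the theorem now follows from (6). □

In the model of [1], there are only two cases.

**Corollary 1.** *Assume A1, A2 and A4, and let $\varphi(x)>0$. Among bands that are honest in the i.i.d. model, the minimax expected error at $x$, for noise variance $\sigma^2$, has order $\omega(x,0)$ if $\mathcal G$ consists of permutation matrices, and order $n^{-1/2}$ otherwise.*

*Proof.* The lower bounds follow from Theorem 1(c) and $\omega(x,n)\ge C^{-1}n^{-1/2}$. For permutations $N=0$, and Theorem 2 gives the upper bound.

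Otherwise, some matrix of $\mathcal G$ has a row $g$ that is not a standard basis vector, and $\varepsilon_1\overset{\mathrm d}{=}\sum_ig_i\varepsilon_i$. If $-g$ is a basis vector, the noise is symmetric. If it is not, then $\max_i|g_i|<1$. Iterating the identity and applying the Lindeberg central limit theorem shows that the noise is Gaussian (this is Pólya's argument), hence again symmetric. So we may apply Theorem 2 to the group of all sign changes. For this group, a vector with $k\ge1$ nonzero coordinates has an orbit on exactly $2^{k-1}$ lines, and thus $N_j\ge n-1-\log_2j$. □

## 5 Inputs with Polynomial Tails

We now evaluate the modulus for a class of densities that includes the Student distributions used in [3].

**A5.** *The density $h$ is continuous and $h(x)/h_0(x)\to1$ as $\|x\|\to\infty$, where $h_0$ is continuous and positive on $\mathbb R^m\setminus\{0\}$, and homogeneous of degree $-p$, with $p>m$.*

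Let $e\doteq\sqrt{\rho h}$, $e_0\doteq\sqrt{\rho h_0}$ and $\gamma\doteq2-m/p$. Substituting $x=c^{-2/p}z$ and using dominated convergence, we get, as $c\downarrow0$,
$$V(c)\doteq\int(c-e)_+^2\,h\ \sim\ \Gamma c^{2\gamma},\qquad\Gamma\doteq\int(1-e_0)_+^2\,h_0\in(0,\infty).\tag{7}$$
Call $f\in\mathcal F$ *interior* if $|f|<e$ everywhere and $f/e\to0$ at infinity. Sufficiently small multiples of any Schwartz function in $\mathcal H_\eta$ are interior. Such a function can be shifted by an almost constant amount, except far in the tails.

**Lemma 4.** *Assume A4 and A5, let $f$ be interior, and let $\delta>0$. For all small $c>0$ there is $d_c\in\mathcal H_\eta$ with*
$$f\pm d_c\in\mathcal F,\qquad\|d_c\|_\infty\le2c,\qquad P(c-d_c)^2\le(1+\delta)V(c).$$
*Moreover, $d_c(x)/c\to1$ as $c\downarrow0$, for every $x$.*

*Proof.* There are $\kappa<1$ and a smooth, compactly supported $g$, equal to one near the origin, such that
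$$0\le g\le\min\{1,\kappa e_0\},\qquad\int(1-g)^2h_0<(1+\delta)\Gamma.$$
To obtain $g$, take $\kappa'<\kappa$ close to one, cut off $\min\{1,\kappa'e_0\}$ continuously outside a large ball, and mollify.

Put $R\doteq c^{-2/p}$ and $g_c\doteq c\,g(\cdot/R)$. Homogeneity gives $0\le g_c\le\min\{c,\kappa e_0\}$. As in (7), $P(c-g_c)^2\sim c^{2\gamma}\int(1-g)^2h_0$.

Let $\Psi$ be a real, even Schwartz function whose Fourier transform is supported in $[-\eta,\eta]^m$ and equals one near the origin. Set $d_c\doteq\Psi*g_c\in\mathcal H_\eta$. The Fourier transform of $d_c-g_c$ is $c(\hat\Psi-1)R^m\hat g(R\,\cdot)$. This function and each of its derivatives have $\mathcal L^1$-norms that decay faster than every power of $1/R$. Hence
$$\sup_x\,(1+\|x\|)^p\,|d_c(x)-g_c(x)|=O(c^q)\quad\text{for every }q.$$
This proves all the claims except $f\pm d_c\in\mathcal F$. It also shows that $(d_c-g_c)/e\to0$ uniformly.

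Outside a fixed large ball, $(|f|+\kappa e_0)/e$ is bounded by a constant below one. Inside the ball, the same holds for $(|f|+c)/e$ when $c$ is small. Thus $|f\pm d_c|\le e$ for small $c$. □

**Corollary 2.** *Under A4 and A5, for each fixed $x$, uniformly in $n\ge1$ and $0\le N\le n$,*
$$\omega(x,N)\asymp\min\big\{N^{-1/2},\ n^{-p/(4p-2m)}\big\}.$$

*Proof.* Since $|d|\le e$ on $\mathcal F$, we have $\operatorname{Var}(d)\ge V(|Pd|)$. Lemma 4 with $f=0$ shows that $\varphi>0$ everywhere, so (6) and (7) give the upper bound. For the lower bound, $d_c$ is feasible in (1) when $c$ is a sufficiently small constant times the stated minimum. □

So exchangeability costs a polynomial factor compared with symmetry. We can determine this cost exactly. The level has to be read from the remote inputs, where A4 forces $f_*$ to be small. This resembles "identification at infinity" in econometrics [17].

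Following [11], we measure the endpoints by quantiles. For $\beta\in(0,1/2]$, the two *margins* of a band at $x$ are the $(1-\beta)$-quantiles of $I_2(x)-f_*(x)$ and of $f_*(x)-I_1(x)$. Let $\alpha<1/2$, write $z_\alpha\doteq\Phi^{-1}(1-\alpha)$ for the standard normal quantile, and put $\zeta\doteq z_\alpha+z_\beta$. Define $c_n$ by
$$n\int\big(c_n-\sqrt{\rho h}\,\big)_+^2\,h=\sigma^2\zeta^2.\tag{8}$$

We first build the band for a given $c>0$. Set $\delta\doteq\alpha/(4\ln(n+2))$ and
$$a_k\doteq(c-e(x_k))_+,\qquad A\doteq\sum_ka_k,\qquad\hat\varepsilon_k\doteq\min\big\{|y_k-\hat f(x_k)|+r_\delta(x_k),\ |y_k-\bar y|+2B\big\},$$
$$\tau\doteq z_{\alpha-2\delta}\Big(V(c)\sum_k\hat\varepsilon_k^2\Big)^{1/2}+\frac1\delta\Big(cV(c)\sum_k\hat\varepsilon_k^3\Big)^{1/3},\qquad U_\pm\doteq\frac1A\Big(\tau+\sum_ka_k\big(e(x_k)\pm y_k\big)\Big)_+,$$
with $U_\pm\doteq\infty$ if $A=0$. The band is
$$I(x)\doteq\big[\,\hat f(x)-r_\delta(x)-U_+,\ \ \hat f(x)+r_\delta(x)+U_-\big].\tag{9}$$
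Taking positive parts is Pratt's device [18]. It lets each endpoint use almost all of the risk $\alpha$.

To choose $c$, reserve the first $\lfloor\sqrt n\rfloor$ pairs, where $n\ge2$. Let $\hat\sigma^2$ be the average of the $\hat\varepsilon_k^2$ computed from these pairs alone, solve $nV(c)=\hat\sigma^2\zeta^2$, and apply (9) to the remaining pairs.

**Theorem 3.** *Assume A1, A4 and A5, and let $\alpha\in(0,1/2)$ and $\beta\in(0,1/2]$.*

*(a) The band (9) has reliability $\nu(I)\ge1-\alpha$ for every $n\ge2$, every $f_*\in\mathcal F$, and every noise vector independent of the inputs.*

*(b) Let $f_*$ be interior, and let the noises be i.i.d. and centered, with variance $\sigma^2>0$ and a finite third absolute moment. Then, at every $x$, both margins of (9) are $(1+o(1))\,c_n$.*

*(c) Consider any sequence of bands that are honest in the i.i.d. model with groups of permutation matrices. For every interior $f_*$ and every $x$, both margins under $\mathcal N(0,\sigma^2)$ noises are at least $(1-o(1))\,c_n$.*

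*Proof.* (a) Condition on $\varepsilon$ and on the reserved inputs, so that $c$ is fixed. All sums and averages refer to the remaining pairs. The variable
$$\Sigma\doteq\sum_ka_k(\varepsilon_k-\bar\varepsilon)=\sum_k(a_k-\mathbb Ea_k)(\varepsilon_k-\bar\varepsilon)$$
is a sum of independent centered terms. Its variance $v$ and the sum $\Lambda$ of the third absolute moments of its terms satisfy
$$v\le V(c)\sum_k|\varepsilon_k-\bar\varepsilon|^2,\qquad\Lambda\le cV(c)\sum_k|\varepsilon_k-\bar\varepsilon|^3.$$

Put $\tau_0\doteq z_{\alpha-2\delta}\sqrt v+\Lambda^{1/3}/\delta$. We claim that each of the events $\{\pm\Sigma>\tau_0\}$ has probability at most $\alpha-\delta$. This is trivial if $v=0$. For $v>0$, the Berry-Esseen theorem bounds the uniform distance between $\Phi$ and the distribution function of $\Sigma/\sqrt v$ by $\Lambda/v^{3/2}$, see [19]. This proves the claim if $\Lambda\le\delta v^{3/2}$. In the opposite case, Chebyshev's inequality gives the bound $v\delta^2/\Lambda^{2/3}\le\delta^{4/3}\le\alpha-\delta$.

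On the event of Lemma 3 we have $\hat\varepsilon_k\ge|\varepsilon_k-\bar\varepsilon|$, so $\tau\ge\tau_0$. Moreover, $|f_*|\le e$ implies
$$\sum_ka_k\big(e(x_k)\pm y_k\big)\ge\pm A\bar\varepsilon\pm\Sigma.$$
Thus, on this event, $\pm\bar\varepsilon>U_\pm$ requires both $\pm\bar\varepsilon>0$ and $\mp\Sigma>\tau_0$. Since $\bar\varepsilon$ is fixed, at most one sign is relevant. With Lemma 3, the band fails with probability at most $(\alpha-\delta)+\delta=\alpha$.

(b) On the event of Lemma 3, whose probability tends to one,
$$0\le\hat\varepsilon_k-|\varepsilon_k-\bar\varepsilon|\le\min\{2r_\delta(x_k),4B\}.$$
Here $r_\delta=o_{\mathbb P}(1)/\varphi$ and $\varphi>0$. So the average of $\hat\varepsilon_k^2$ tends to $\sigma^2$ in probability, and that of $\hat\varepsilon_k^3$ is $O_{\mathbb P}(1)$. In particular $\hat\sigma\to\sigma$, and by (7), $c/c_n\to1$ in probability. The reserved pairs are independent of the others and form a vanishing fraction of the sample. It therefore suffices to treat deterministic sequences $c\sim c_n$.

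As in (7), $\mathbb E[cA]$ tends to a constant $\Gamma'>0$. Both $cA$ and $\sum_ka_k^2$ have variance at most $c^2nV(c)\to0$. Also, $c^{1/3}/\delta\to0$. Hence, in probability,
$$cA\to\Gamma',\qquad\sum_ka_k^2\to\sigma^2\zeta^2,\qquad\tau\to z_\alpha\sigma^2\zeta.$$
Since $f_*$ is interior, $|\sum_ka_kf_*(x_k)|\le cA\sup_{\{e<c\}}|f_*|/e\to0$. By Lyapunov's theorem, $\sum_ka_k\varepsilon_k$ converges in distribution to $\sigma^2\zeta W$, with $W$ standard normal. Using $a_ke(x_k)=ca_k-a_k^2$, we conclude that
$$\frac{U_\pm}c=\Big(1+\frac{\tau-\sum_ka_k^2\pm\sum_ka_ky_k}{cA}\Big)_+\ \overset{\mathrm d}{\longrightarrow}\ \Big(1+\frac{\sigma^2\zeta}{\Gamma'}(W-z_\beta)\Big)_+.$$
The unique $(1-\beta)$-quantile of the limit is one. Both $r_\delta(x)$ and $\hat f(x)-f_*(x)$ are $O_{\mathbb P}(\sqrt{\ln n/n})=o_{\mathbb P}(c_n)$, which proves (b).

(c) Fix $0<t<t'<1$ and let $c=t'c_n$. Take $d_c$ from Lemma 4, with $f=f_*$ and a tolerance $\delta'$ such that $(1+\delta')t'^{\,2\gamma}<1$. Let $\mathbb Q$ be the law of the data under the regression function $f_*+d_c$ and i.i.d. $\mathcal N(-c,\sigma^2)$ noises. As in the proof of Theorem 1(c), the coverage guarantee extends to $\mathbb Q$. For large $n$ we have $d_c(x)>tc_n$, so the event $E\doteq\{I_2(x)-f_*(x)\le tc_n\}$ satisfies $\mathbb Q(E)\le\alpha$.

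Given the inputs $X$, both $\mathbb Q$ and the true law $\mathbb P$ are Gaussian. The squared standardized distance of their means is
$$T_n^2\doteq\sigma^{-2}\sum_k\big(c-d_c(x_k)\big)^2.$$
Its mean is at most $(1+\delta')t'^{\,2\gamma}\zeta^2+o(1)$ and its variance is $O(c^2)$. Thus $\mathbb P(T_n\le\zeta')\to1$ for some $0<\zeta'<\zeta$. The Neyman-Pearson lemma gives
$$\mathbb P(E\mid X)\le\Phi\big(\Phi^{-1}(\mathbb Q(E\mid X))+T_n\big).$$
The map $u\mapsto\Phi(\Phi^{-1}(u)+\zeta')$ is increasing and concave, so by Jensen's inequality,
$$\limsup_n\mathbb P(E)\le\Phi(\zeta'-z_\alpha)<1-\beta.$$
The upper margin is therefore eventually at least $tc_n$. The lower margin is treated in the same way, with $-d_c$ and $-c$. Since $t<1$ was arbitrary, the proof is complete. □

## 6 Examples

*Groups.* Permutations and cyclic shifts have $N_j=0$, even if a global sign change is added. For a connected group, a finite orbit is a single point, so $N_j$ is the squared distance of $\mathbf 1$ from the fixed subspace. For independent sign changes of clusters with sizes $n_1\ge n_2\ge\cdots$, a vector that is nonzero on exactly $k$ clusters has an orbit on $2^{k-1}$ lines. Hence $N_{19}=N_{20}=n_6+n_7+\cdots$. At $\alpha=0.05$, the effective sample size is what remains after deleting the five largest clusters.

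*Cauchy inputs.* For the standard Cauchy density, $\gamma=3/2$ and $\Gamma=2/(3\sqrt{\pi\rho})$. Under A4, i.i.d. noises that are known to be symmetric allow the rate $n^{-1/2}$. Without this knowledge, the optimal margin of Theorem 3 is
$$c_n\sim\Big(\frac{3\sqrt{\pi\rho}\,\sigma^2(z_\alpha+z_\beta)^2}{2n}\Big)^{1/3},$$
even when the actual noise is Gaussian.

*Laplace inputs.* The experiments of [1] use Laplace inputs on $\mathbb R$. There A4 admits only $f=0$, because an exponentially decaying function has an analytic Fourier transform. Theorem 1 still applies to the ball $\mathcal F=\{f\in\mathcal H_\eta:\|f\|_2^2\le\rho\}$. Each derivative is uniformly bounded on this ball, so the Gagliardo-Nirenberg inequality gives $|d(x)|\le C_{x,\delta}(Pd^2)^{1/2-\delta}$ for $d\in\mathcal F$ and any $\delta\in(0,1/2)$. With sign changes, the pointwise error is thus $O(n^{-1/2+\delta})$.

With permutations it is only logarithmically small. For an integer $q\ge1$, let $\Psi$ be the probability density proportional to $\big(\sin(\eta x/2q)/x\big)^{2q}$. Its mass outside $[-R,R]$, where $R=4q/\eta$, is at most $8q4^{-q}$. With $c=\sqrt{\rho/(4R)}$, the function $d=c\,\Psi*\mathbb I_{[-2R,2R]}$ belongs to $\mathcal F$, takes values in $[0,c]$, and is within $8cq4^{-q}$ of $c$ on $[-R,R]$. If $q$ is a sufficiently large multiple of $\ln n$, then $\operatorname{Var}(d)\le\sigma^2/n$. By Theorem 1(c), no honest interval for $f_*(x)$ has a better minimax rate than $(\ln n)^{-1/2}$.

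*Other kernels.* Suppose that $\mathcal F$ contains the constants $\pm b$, with $b>0$, as a Sobolev ball on a bounded domain does. Then $\omega(x,0)\ge b$, so honest bands based only on permutations cannot shrink uniformly over $\mathcal F$, even for centered i.i.d. noises. This limits the extension to other kernels proposed in [3].

## References

[1] Horváth, B., Csáji, B. Cs. (2023). Nonparametric simultaneous confidence bands: The case of known input distributions. *23rd European Young Statisticians Meeting*.

[2] Csáji, B. Cs., Horváth, B. (2022). Nonparametric, nonasymptotic confidence bands with Paley-Wiener kernels for band-limited functions. *IEEE Control Systems Letters*, 6, 3355-3360.

[3] Csáji, B. Cs., Horváth, B. (2026). MiNCE: Nonparametric, strongly consistent confidence envelopes for band-limited functions and their smoothed spectra. arXiv:2609.09436.

[4] Hartigan, J. A. (1969). Using subsample values as typical values. *Journal of the American Statistical Association*, 64, 1303-1317.

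[5] Csáji, B. Cs., Campi, M. C., Weyer, E. (2015). Sign-Perturbed Sums: A new system identification approach for constructing exact non-asymptotic confidence regions in linear regression models. *IEEE Transactions on Signal Processing*, 63, 169-181.

[6] Csáji, B. Cs., Kis, K. B. (2019). Distribution-free uncertainty quantification for kernel methods by gradient perturbations. *Machine Learning*, 108, 1677-1699.

[7] Szentpéteri, Sz., Kovács, P., Csáji, B. Cs. (2026). Non-asymptotic confidence regions for separable nonlinear models. arXiv:2610.39549.

[8] Dobriban, E. (2022). Consistency of invariance-based randomization tests. *Annals of Statistics*, 50, 2443-2466.

[9] Koning, N. W., Hemerik, J. (2024). More efficient exact group invariance testing: Using a representative subgroup. *Biometrika*, 111, 441-458.

[10] Donoho, D. L. (1994). Statistical estimation and optimal recovery. *Annals of Statistics*, 22, 238-270.

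[11] Armstrong, T. B., Kolesár, M. (2018). Optimal inference in a class of regression models. *Econometrica*, 86, 655-683.

[12] Goldenshluger, A. V., Polyak, B. T. (1993). Estimation of regression parameters with arbitrary noise. *Mathematical Methods of Statistics*, 2, 18-29.

[13] Bahadur, R. R., Savage, L. J. (1956). The nonexistence of certain statistical procedures in nonparametric problems. *Annals of Mathematical Statistics*, 27, 1115-1122.

[14] Fan, K. (1953). Minimax theorems. *Proceedings of the National Academy of Sciences*, 39, 42-47.

[15] Catoni, O. (2012). Challenging the empirical mean and empirical variance: A deviation study. *Annales de l'Institut Henri Poincaré, Probabilités et Statistiques*, 48, 1148-1185.

[16] Ibragimov, I. A., Khas'minskii, R. Z. (1983). Estimation of distribution density belonging to a class of entire functions. *Theory of Probability and Its Applications*, 27, 551-562.

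[17] Andrews, D. W. K., Schafgans, M. M. A. (1998). Semiparametric estimation of the intercept of a sample selection model. *Review of Economic Studies*, 65, 497-517.

[18] Pratt, J. W. (1961). Length of confidence intervals. *Journal of the American Statistical Association*, 56, 549-567.

[19] Shevtsova, I. G. (2010). An improvement of convergence rate estimates in the Lyapunov theorem. *Doklady Mathematics*, 82, 862-864.
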